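# Optimizing Mixture-of-Experts Inference Time without Barriers: A König Theorem for Round Trips

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts (MoE) layer sends tokens to experts, processes them, and returns the results along the reversed traffic matrix. Li et al. minimize its running time when barriers separate these three stages. We ask how fast the layer can run when each token waits only for its own previous step.

Let $r$ and $c$ be the largest row and column sums of the traffic matrix. With a barrier, the two all-to-all communications need $2\max(r,c)$ slots. We prove that without it, $r+c+17$ slots suffice for every matrix and any number of GPUs. When the row sums are equal, $r+c$ slots are always necessary, and $r+c+1$ are sometimes necessary.

We then include expert computation. For nearly equal row sums, the whole layer finishes within a logarithmic additive term of the load on its busiest resource. The term is constant when communication is the bottleneck by a fixed margin. Chunked pipelining guarantees only a square-root term. The speedup over the best schedule with barriers can be arbitrarily close to 3, the largest value possible.

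## 1 Introduction

In a distributed MoE layer, most tokens make a round trip. A token travels to the GPU hosting its expert, is processed there, and travels back. The second all-to-all communication is therefore the transpose of the first.

Aurora, the framework of Li et al. [1], analyzes such a layer on a non-blocking switch. It treats each all-to-all as synchronous and completes it in time equal to the largest row or column sum. Under skewed routing, this leaves capacity unused. A popular expert receives throughout the first all-to-all while sending little, and sends throughout the second while receiving little. Aurora recovers idle capacity by colocating a second model.

The reversal suggests another possibility. *Can the two all-to-alls of a single layer fill each other's idle slots?* Every GPU sends and receives the same total over the round trip, so the volumes fit. The difficulty is causality. König's theorem [2] packs all the messages perfectly, but it may send a result before the token that produces it.

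The usual remedy is to cut the tokens into chunks and pipeline them [6, 7]. Large chunks make the pipeline slow to fill and drain. Small chunks lose time at every step, because indivisible tokens cannot be split evenly at all GPUs at once. Balancing the two costs leaves an additive term of the order of the square root of the load.

In this paper, we show that the rounding cost need only be paid at the two ends of the pipeline. The proof has two ingredients. First, chunks can be chosen so that each GPU's *combined* incoming and outgoing count is exact. Second, the remaining error is cancelled by sending some tokens one step early and returning others one step late. Each such change disturbs another GPU. Expert skew guarantees that every chain of disturbances ends at a GPU with spare capacity.

To our knowledge, this is the first constant additive guarantee for scheduling the two all-to-alls jointly. The results are theoretical, and we report no experiments.

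## 2 Preliminaries

We define the model (§2.1), give the baselines (§2.2), and state two classical tools (§2.3).

### 2.1 An MoE layer without barriers

**Traffic.** There are $n$ GPUs, each hosting one expert. GPU $u$ holds $d_{uv}$ tokens for the expert on GPU $v$, and the integer matrix $D=(d_{uv})$ is known. A token routed to several experts is counted once for each. A token is *remote* if $u\ne v$ and *local* otherwise.

| Symbol | Meaning |
|---|---|
| $r_v=\sum_{u\ne v}d_{vu}$ | row sum: remote tokens originating at $v$ |
| $c_v=\sum_{u\ne v}d_{uv}$ | column sum: remote tokens processed at $v$ |
| $w_v=c_v+d_{vv}$ | all tokens processed at $v$ |
| $r,\ c,\ w$ | the maxima of $r_v,\ c_v,\ w_v$ |
| $\Delta=\max_v(r_v+c_v)$ | largest round-trip load |
| $p\ge0$ | computation time per token |

**Network.** We use the big switch model of [1]. A remote token generates a *request* from $u$ to $v$ and a *reply* from $v$ to $u$. Each message takes one uninterrupted unit of time. At any moment, a GPU can send one message and receive one message.

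**Computation.** An expert processes one token at a time, without preemption, and can work while its GPU communicates. A remote token is processed after its request ends and before its reply starts. Local tokens are available at time 0. We omit the Gate and Aggregation times, which we treat as fixed.

Let $\mathrm{OPT}_p$ be the minimum completion time, and let $\tau=\mathrm{OPT}_0$. For $p=0$, rounding all start times down preserves feasibility. We may then work in *slots*, where slot $t$ is the interval $[t-1,t]$.

### 2.2 Baselines

**Lower bound.** GPU $v$ must send $r_v+c_v$ messages and process $w_v$ tokens. Hence
$$\mathrm{OPT}_p\ \ge\ \mathrm{LB}:=\max(\Delta,\ pw).$$

**Barriers.** If the three stages may not overlap, the optimum is $2\max(r,c)+pw$ [1, §4]. This is at most $3\,\mathrm{LB}$.

**Chunked pipelining.** Split the tokens into $m$ chunks, as evenly as possible in every row and column [4]. In round $k$, dispatch chunk $k$, process chunk $k-1$, and return chunk $k-2$. There are $m+2$ rounds, each of length at most $\mathrm{LB}/m+O(1+p)$. For fixed $p$, the best choice of $m$ gives $\mathrm{LB}+O(\sqrt{\mathrm{LB}})$.

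### 2.3 Prerequisites

**Fact 1 (König [2]).** A set of messages in which each GPU sends at most $L$ and receives at most $L$ can be delivered in $L$ slots.

A family of sets is *laminar* if any two members are disjoint or nested. The next fact holds because the incidence matrix of a union of two laminar families is totally unimodular [5, Ch. 41].

**Fact 2.** Let $\mathcal L_1,\mathcal L_2$ be laminar families on a finite set $E$, and let $\alpha\in[0,1]$. There is $F\subseteq E$ such that $|F\cap Z|\in\{\lfloor\alpha|Z|\rfloor,\lceil\alpha|Z|\rceil\}$ for all $Z\in\mathcal L_1\cup\mathcal L_2$.

Both facts are constructive. All our schedules can be computed in time polynomial in $n$ and the number of tokens.

## 3 Overview

**Inputs.** When a batch is divided evenly among the GPUs, routing skew appears mainly in the column sums. The row sums then differ only through local tokens. We say that $D$ has *nearly equal rows* if
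$$r-r_v\le \frac{c-r}{2}\qquad\text{for every GPU } v.$$
Equal row sums satisfy this condition, since they imply $c\ge r$.

**Optimization goal.** We seek schedules that exceed LB by as little as possible.

**Without computation (§4).** Every matrix has $\tau\le r+c+17$. For equal rows this is within 17 slots of the lower bound. For nearly equal rows we come within 33.

**With computation (§5).** For nearly equal rows, $\mathrm{OPT}_p\le \mathrm{LB}+O((1+p)\log(\Delta+2))$.

**Other deployments (§6).** The communication bounds extend to unequal bandwidths and to colocated models.

## 4 Round Trips without Computation

In this section, $p=0$.

**Solution overview.** We first give the main schedule (§4.1). We then show that some additive term is necessary (§4.2), and give a separate bound for arbitrary row sums (§4.3).

### 4.1 Interleaving the two all-to-all communications

**Theorem 4.1.** *Let $T$ be an even integer with $T\ge\Delta$ and $T>2r$, and let*
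$$K=\max\left(1,\left\lceil\frac{2c-T}{T-2r}\right\rceil\right).$$
*Then $\tau\le T+8K+8$.*

The complete proof is in Appendix A.

*Sketched proof.* There are three steps.

1. **Form exact batches.** Add dummy tokens until every GPU is involved in exactly $T$ remote tokens, more incoming than outgoing. Split the tokens into batches in which all GPUs are involved equally often.
2. **Cancel the rounding errors.** Tentatively, phase $k$ carries the requests of batch $k$ and the replies of batch $k-1$. The options of advancing a request or deferring a reply form a directed graph on the ports. Every real port has more incoming than outgoing arcs. A path decomposition therefore corrects all ports at once.
3. **Count the slots.** In all but five phases, every GPU now sends and receives exactly the same number of messages. Fact 1 schedules these phases with no loss.

**Corollary 4.2.**

1. *Every traffic matrix satisfies $\tau\le r+c+17$.*
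2. *If the row sums are equal, then $r+c\le\tau\le r+c+17$.*
3. *If the rows are nearly equal, then $\Delta\le\tau\le\Delta+33$.*
4. *If $r\le(\frac12-\varepsilon)\Delta$ with $\varepsilon>0$, then $\tau\le\Delta+O(1/\varepsilon)$.*

*Proof.* (1) Reversing the direction of every message, and keeping its slot, turns a schedule for $D$ into one for $D^{\mathsf T}$. So assume $r\le c$. If $r=c$, the barrier schedule takes $r+c$ slots. Otherwise let $T$ be the even member of $\{r+c,r+c+1\}$. Then $T\ge\Delta$, $T>2r$ and $K=1$.

(2) Here $\Delta=r+c$.

(3) If $c=r$, the row sums are equal and (2) applies. Otherwise let $T$ be the even member of $\{\Delta,\Delta+1\}$. The GPU with column sum $c$ shows that $\Delta\ge c+r-(c-r)/2$. Thus $T-2r\ge(c-r)/2>0$ and $2c-T\le3(c-r)/2$, so $K\le3$.

(4) We may assume $\Delta>0$. With $T$ as in (3), we have $T-2r\ge2\varepsilon\Delta$ and $2c-T\le\Delta$. So $K\le\lceil1/(2\varepsilon)\rceil$. ∎

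### 4.2 The additive term cannot be dropped

A single all-to-all always meets its load bound exactly. A round trip need not.

**Theorem 4.3.** *For all integers $1\le r<c$, some matrix with every row sum equal to $r$ and largest column sum $c$ has $\tau\ge r+c+1$.*

*Proof.* GPUs 1 and 2 send $r$ tokens to each other. Another $2(c-r)$ GPUs form a ring, and each sends $r-1$ tokens to its successor. Half of the ring GPUs send their last token to GPU 1, and the others send it to GPU 2.

In a schedule with $r+c$ slots, GPUs 1 and 2 must send in every slot. Consider the first slot in which either of them receives a request from the ring, say GPU 1. In this slot GPU 2 cannot send to GPU 1, so it sends a reply to the ring. But it has received no earlier request from the ring, a contradiction. ∎

### 4.3 Arbitrary row sums

For arbitrary matrices, the additive term can still be bounded independently of the number of tokens.

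**Theorem 4.4.** *If each row and column has at most $\sigma$ nonzero off-diagonal entries, then $\tau\le\Delta+2\sigma$. If all off-diagonal entries are positive, then $\tau\le\Delta+1$.*

*Proof.* Assume $\Delta\ge1$. Reserve one token from each nonzero off-diagonal entry. By Fact 1, their requests fit into $\sigma$ initial slots and their replies into $\sigma$ final slots.

The other remote tokens form a multigraph of maximum degree $\Delta'\le\Delta-1$. Ignoring their directions, orient this multigraph so that all indegrees and outdegrees are at most $\lceil\Delta'/2\rceil$. Fact 1 splits it into $\lceil\Delta'/2\rceil$ classes, each with indegrees and outdegrees at most 1. Give each class two consecutive slots, one along the orientation and one against it.

Fix an entry $(u,v)$. Each of its unreserved tokens supplies one message in each direction. Use those from $u$ to $v$ as requests and the others as replies. Because of the reserved request, the $i$th request comes strictly before the $i$th reply. Tokens of one entry are interchangeable, so we assign these two messages to the same token.

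The length is at most $2\sigma+\Delta'+1$. In the positive case, $\sigma=n-1$ and $\Delta'=\Delta-2\sigma$. ∎

For $p=0$, the hard matrices are therefore those in which GPUs have many partners but some pairs exchange nothing. Theorem 4.1 allows any pattern of zeros.

> **Takeaway 1**
> - Without the barrier, $r+c+17$ slots suffice in place of $2\max(r,c)$.
> - For equal row sums, the best possible additive constant lies between 1 and 17.

## 5 Round Trips with Computation

We now allow any $p\ge0$.

**Solution overview.** We leave a full phase between each request and its reply, and show that every expert can meet the resulting deadlines.

**Theorem 5.1.** *Let $T$ and $K$ be as in Theorem 4.1, with $T\le r+c+2$.*

1. *$\mathrm{OPT}_p\le\max(T,pw)+O\big((1+p)(K+\log T)\big)$.*
2. *If $p(c+2)\le(1-\gamma)T$ for some $0<\gamma<1$, then $\mathrm{OPT}_p\le\max(T,pw)+O(K+1/\gamma)$.*

*The implied constants are absolute.*

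The complete proof is in Appendix B.

*Sketched proof.* Each expert faces a single-machine problem. Requests give its release times and replies give its deadlines. Any run of consecutive batches brings the expert its proportional share of work, up to a logarithmic error, and the extra phase absorbs that error. The batches may be long, but the expert does not wait for a whole batch to arrive. Earliest-deadline-first scheduling then meets every deadline.

**Corollary 5.2.** *If the rows are nearly equal, then*
$$\mathrm{LB}\le\mathrm{OPT}_p\le\mathrm{LB}+O\big((1+p)\log(\Delta+2)\big).$$
*The supremum, over all instances, of the ratio between the barrier optimum and $\mathrm{OPT}_p$ is 3. It remains 3 for equal row sums.*

*Proof.* Let $T$ be the smallest even integer greater than $\Delta$. Then $T\le r+c+2$. The calculation in Corollary 4.2(3) gives $T>2r$ and $K\le3$, so Theorem 5.1 applies.

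The ratio is at most 3 by §2.2. For the converse, let GPU 1 send one token to GPU 2, and let every other GPU send one token to GPU 1. For $p=1$, the barrier optimum is $3(n-1)$, while $\mathrm{OPT}_1\le n+O(\log n)$. ∎

**Example.** Take eight GPUs with $R$ tokens each, and $p=1$. Each routes half of its tokens to expert 1 and spreads the rest evenly over the other seven. The rows are nearly equal, with $c=3.5R$ and $\Delta=w=4R$. The barrier optimum is $11R$, and Corollary 5.2 gives $4R+O(\log R)$.

> **Takeaway 2**
> - With nearly equal rows, one layer of one model can keep its bottleneck resource busy almost all the time.
> - If communication dominates by a fixed margin, the additive loss is constant.

## 6 Heterogeneous Clusters and Colocated Models

The communication bounds carry over to the two other deployment dimensions studied in [1].

**Unequal bandwidths.** Suppose GPU $v$ can send $\beta_v$ messages and receive $\beta_v$ messages per slot, where $\beta_v$ is a positive integer. List its outgoing remote tokens, then its incoming ones, and deal them cyclically to $\beta_v$ virtual GPUs. The virtual instance has
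$$r=\max_v\lceil r_v/\beta_v\rceil,\qquad c=\max_v\lceil c_v/\beta_v\rceil,\qquad \Delta=\max_v\lceil(r_v+c_v)/\beta_v\rceil.$$
Its schedules are feasible for the real cluster, and $\Delta$ remains a lower bound there. Theorem 4.1 therefore holds with these parameters.

**Colocation.** Pairing the GPUs of two models adds their traffic matrices after a relabelling. If each model has equal row sums, so does the sum. Its largest column sum is minimized by pairing the column sums in opposite orders [1, §6.2]. By Corollary 4.2, this pairing is within 17 slots of the best communication time over all pairings and all schedules.

## 7 Related Work

**A single all-to-all.** The optimal one-way schedule goes back to König [2] and to preemptive open shop scheduling [12]. Aurora [1], FAST [10] and the hierarchical decomposition of Wu et al. [11] apply matching schedules to GPU communication. These schedules handle traffic with no precedence between individual messages.

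**Overlap in MoE systems.** Overlapping the stages of a layer is an established idea. It appears in FasterMoE [6] and Tutel [7], and more recently in Zepp [8] and INC-MoE [9]. Our contribution is the worst-case guarantee. Those systems also address costs that our model omits, such as per-message overhead.

**Additive guarantees in scheduling.** For job shops, Bertsimas and Gamarnik [13] obtain a square-root additive term by rounding a fluid schedule. Vector-sum methods give terms that grow with the number of machines [14]. Coflows with dependencies have been studied through multiplicative guarantees [15]. Our constant is independent of both the load and the number of GPUs.

**Edge colouring with an order.** The closest combinatorial problem we know is the incidentor colouring of Pyatkin and of Melnikov and Vizing [16, 17]. It also gives each arc two ordered colours, but each colour occupies only one endpoint. Here, each of the two messages occupies a port at both endpoints.

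**Techniques.** Our batches combine Petersen's Euler-tour argument [3], equitable splitting as in de Werra [4], and standard recursive halving. Petersen's argument also underlies Theorem 4.4. Padding with dummy traffic is used in [1], and the deadline argument in Appendix B is classical. The new step is the exact cancellation in Step 2 of Appendix A.

## 8 Conclusion

The two reversed all-to-alls of an MoE layer can always be completed in $r+c+17$ slots. For nearly equal rows, the entire layer can run close to the load of its busiest resource.

Three questions are left open. Does $r+c+1$ always suffice? Does $\tau\le\Delta+O(1)$ hold with no assumption on the row sums? Can the logarithm in Theorem 5.1(1) be removed?

## References

[1] J. Li, S. Tripathi, L. Rastogi, Y. Lei, R. Pan, Y. Xia. Optimizing Mixture-of-Experts inference time combining model deployment and communication scheduling. arXiv:2410.17043, 2024.

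[2] D. König. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Math. Ann.* 77, 1916.

[3] J. Petersen. Die Theorie der regulären graphs. *Acta Math.* 15, 1891.

[4] D. de Werra. Equitable colorations of graphs. *Rev. Française Informat. Recherche Opérationnelle* 5, 1971.

[5] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.

[6] J. He et al. FasterMoE: Modeling and optimizing training of large-scale dynamic pre-trained models. PPoPP, 2022.

[7] C. Hwang et al. Tutel: Adaptive mixture-of-experts at scale. MLSys, 2023.

[8] C. Chen et al. Zepp: Accelerating distributed MoE serving under relaxed balance constraints. arXiv:2610.11158, 2026.

[9] J. Stephan et al. INC-MoE: Overlapping in-network collectives and expert computation for expert-parallel Mixture-of-Experts inference. arXiv:2610.36339, 2026.

[10] Y. Lei et al. FAST: An efficient scheduler for all-to-all GPU communication. arXiv:2505.09764, 2025.

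[11] Y.-C. Wu, C.-S. Chang, D.-S. Lee, H. J. Chao. Dynamic hierarchical Birkhoff–von Neumann decomposition for all-to-all GPU communication. arXiv:2602.22756, 2026.

[12] T. Gonzalez, S. Sahni. Open shop scheduling to minimize finish time. *J. ACM* 23, 1976.

[13] D. Bertsimas, D. Gamarnik. Asymptotically optimal algorithms for job shop scheduling and packet routing. *J. Algorithms* 33, 1999.

[14] S. V. Sevast'janov. On some geometric methods in scheduling theory: a survey. *Discrete Appl. Math.* 55, 1994.

[15] M. Shafiee, J. Ghaderi. Scheduling coflows with dependency graph. *IEEE/ACM Trans. Netw.* 30, 2022.

[16] L. S. Melnikov, V. G. Vizing. The edge chromatic number of a directed/mixed multigraph. *J. Graph Theory* 31, 1999.

[17] A. V. Pyatkin. Incidentor coloring: methods and results. Lecture at *Graph Theory and Interactions*, Durham, 2013.

## Appendix A: Proof of Theorem 4.1

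View each remote token as an arc from its origin to its expert. For an arc set $F$, let $\mathrm{in}_v(F)$ and $\mathrm{out}_v(F)$ count its arcs entering and leaving $v$. Steps 1 and 2 are stated in enough generality for Appendix B.

### Step 1. Form exact batches

Put $N=T/2$, $s=N-r\ge1$, and $s_v=\max(s,c_v-N)$. Then
$$s\le s_v\le\min(Ks,N),\qquad c_v\le N+s_v,\qquad r_v\le\min(r,T-c_v)=N-s_v.$$
Add a vertex $\infty$, which is not a GPU and has no capacity limit. Add dummy arcs between $\infty$ and each GPU $v$ until $v$ has indegree $N+s_v$ and outdegree $N-s_v$. Call the resulting arc set $E$.

Fix an integer $\ell\ge1$ and write $N=\ell_0+m\ell$ with $0\le\ell_0<\ell$. Put $\ell_k=\ell$ for $1\le k\le m$, and $\Gamma=4(2+\log_2N)$.

**Lemma A.1.** *There are a partition $E=E_0\cup\dots\cup E_m$ and integers $x_k(v)$ and $X_v$ such that, for every GPU $v$:*

- *(a) for all $k$, $\ \mathrm{in}_v(E_k)=\ell_k+x_k(v)$, $\ \mathrm{out}_v(E_k)=\ell_k-x_k(v)$, and $|x_k(v)-\ell_ks_v/N|<2$;*
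- *(b) $\ell s_v/N\le X_v<\ell s_v/N+2$, and $X_v-2\le x_k(v)\le X_v$ for $1\le k\le m$;*
- *(c) $\left|\sum_{k=i}^j\big(x_k(v)-\ell_ks_v/N\big)\right|\le\Gamma$ for $0\le i\le j\le m$.*

*Proof.* Every GPU has total degree $2N$, so $\infty$ also has even degree. The underlying undirected multigraph therefore has an auxiliary orientation with equal indegree and outdegree at every vertex.

For a GPU $v$, let $Z_v^1$ and $Z_v^2$ be the sets of arcs whose auxiliary tail, respectively auxiliary head, is $v$. They partition the arcs at $v$, and each has size $N$. Let $O_v^i\subseteq Z_v^i$ consist of the arcs that leave $v$ in their *original* direction. For each $i\in\{1,2\}$, the sets $Z_v^i$ and $O_v^i$, over all GPUs $v$, form a laminar family.

Apply Fact 2 with $\alpha=\ell_0/N$ to cut off $E_0$. The rest is a block intended for $m$ batches. Recursively cut each block intended for $\mu\ge2$ consecutive batches into blocks for $\lfloor\mu/2\rfloor$ and $\lceil\mu/2\rceil$ batches. Each cut uses Fact 2 with $\alpha=\lfloor\mu/2\rfloor/\mu$ and the two families restricted to the block.

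The prescribed share of each $Z_v^i$ is always an integer. Hence $|E_k\cap Z_v^i|=\ell_k$, and $E_k$ has exactly $2\ell_k$ arcs at $v$.

Put $\rho_v^i=\ell|O_v^i|/N$. We claim that a block for $\mu$ batches contains between $\mu\lfloor\rho_v^i\rfloor$ and $\mu\lceil\rho_v^i\rceil$ arcs of $O_v^i$. For the first block, the count is a rounding of $m\rho_v^i$. The claim passes to both parts of a cut, because rounding cannot leave an interval with integer endpoints. Thus $|E_k\cap O_v^i|$ is a rounding of $\ell_k|O_v^i|/N$ for every $k$, including $k=0$.

Set
$$x_k(v)=\ell_k-|E_k\cap O_v^1|-|E_k\cap O_v^2|,\qquad X_v=\ell-\lfloor\rho_v^1\rfloor-\lfloor\rho_v^2\rfloor.$$
Since $|O_v^1|+|O_v^2|=N-s_v$, statements (a) and (b) follow.

For (c), fix $O=O_v^i$ and define the error at boundary $k$ as
$$|O\cap(E_0\cup\dots\cup E_k)|-|O|\,(\ell_0+\dots+\ell_k)/N.$$
It is zero at $k=-1$ and $k=m$. When a block is cut, the error at the new boundary differs by less than 1 from a convex combination of the errors at the block's two ends. There are at most $2+\log_2N$ levels of cuts, so every error has absolute value at most $2+\log_2N$. The sum in (c) involves two boundaries and two sets $O$. ∎

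### Step 2. Cancel the rounding errors

**Lemma A.2.** *Let $U$ be a set of nodes of a finite directed multigraph. Suppose the integers $f(z)$ satisfy $0\le f(z)\le\mathrm{indeg}(z)-\mathrm{outdeg}(z)$ for all $z\in U$. Then some arc set $F$ satisfies $\mathrm{in}_z(F)-\mathrm{out}_z(F)=f(z)$ for all $z\in U$.*

*Proof.* Decompose the arcs into directed cycles and paths, where each path runs from a node with excess outdegree to a node with excess indegree. No path starts in $U$. Exactly $\mathrm{indeg}(z)-\mathrm{outdeg}(z)$ paths end at each $z\in U$. Keep $f(z)$ of them. ∎

Fix a gap $h\in\{1,2\}$, and suppose that
$$\ell s/N>h+1. \tag{1}$$
Then $X_v\ge h+2$ for every GPU. For $k\notin[0,m]$, set $E_k=\varnothing$ and $\ell_k=x_k(v)=0$. Define
$$z_k(v)=x_{k-h+1}(v)+\dots+x_k(v).$$
Call $k$ *interior* if $h+1\le k\le m-1$. For such $k$, the batches $E_{k-h},\dots,E_{k+1}$ all have indices in $[1,m]$. Lemma A.1(b) then gives $0\le hX_v-z_k(v)\le2h$.

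For each interior $k$, build a directed multigraph with two nodes $v^{\rm send}$ and $v^{\rm recv}$ for every vertex $v$, including $\infty$:

- a token $u\to v$ of $E_{k+1}$ gives an arc $u^{\rm send}\to v^{\rm recv}$;
- a token $u\to v$ of $E_{k-h}$ gives an arc $u^{\rm recv}\to v^{\rm send}$.

Let $v$ be a GPU. The node $v^{\rm recv}$ has indegree $\ell+x_{k+1}(v)$ and outdegree $\ell-x_{k-h}(v)$. The node $v^{\rm send}$ has indegree $\ell+x_{k-h}(v)$ and outdegree $\ell-x_{k+1}(v)$. Both have excess indegree
$$x_{k+1}(v)+x_{k-h}(v)\ge2(X_v-2)\ge2h.$$
Apply Lemma A.2 to the nodes of the GPUs, with $f=hX_v-z_k(v)$ at both nodes of $v$. We obtain $A_k\subseteq E_{k+1}$ and $B_k\subseteq E_{k-h}$ such that, for every GPU $v$,
$$\mathrm{in}_v(A_k)-\mathrm{out}_v(B_k)\;=\;\mathrm{in}_v(B_k)-\mathrm{out}_v(A_k)\;=\;hX_v-z_k(v). \tag{2}$$
For non-interior $k$, put $A_k=B_k=\varnothing$.

The requests of $A_k$ will be advanced and the replies of $B_k$ deferred. Define
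$$R_k=A_k\cup\bigcup_{j\le k}E_j,\qquad S_k=\Big(\bigcup_{j\le k-h}E_j\Big)\setminus B_k.$$
Both sequences increase with $k$, are empty at $k=-1$, and equal $E$ at $k=m+h$. For $0\le k\le m+h$, let *phase $k$* carry the requests of $R_k\setminus R_{k-1}$ and the replies of $S_k\setminus S_{k-1}$. This has the following property.

> **(P)** A token of $E_k$ has its request in phase $k-1$ or $k$, and its reply in phase $k+h$ or $k+h+1$.

In particular, every reply lies in a later phase than its request.

Let $y_k(v)=hX_v$ for interior $k$, and $y_k(v)=z_k(v)$ otherwise. Put $\Lambda_k=\sum_{j\le k}\ell_j$. By Lemma A.1(a) and (2), the numbers of messages that $v$ has received and sent by the end of phase $k$ are, respectively,
$$\mathrm{in}_v(R_k)+\mathrm{out}_v(S_k)=\Lambda_k+\Lambda_{k-h}+y_k(v),$$
$$\mathrm{out}_v(R_k)+\mathrm{in}_v(S_k)=\Lambda_k+\Lambda_{k-h}-y_k(v).$$
Let $\eta_k=\max_v|y_k(v)-y_{k-1}(v)|$, and discard the dummy messages. By Fact 1, phase $k$ fits into $\ell_k+\ell_{k-h}+\eta_k$ slots, and we allot it exactly that many. The total length is
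$$T+\sum_{k=0}^{m+h}\eta_k,\qquad\text{where }\eta_k=0\text{ for }h+2\le k\le m-1. \tag{3}$$

### Step 3. Count the slots

Take $h=1$ and $\ell=\lfloor2N/s\rfloor+1$. Then $2<\ell s/N\le3$, so (1) holds. Also $\ell_0s/N\le2$.

Since $s\le s_v\le Ks$, Lemma A.1 gives
$$-1\le y_0(v)\le2K+1,\qquad 1\le X_v-2\le y_k(v)\le X_v\le3K+1\quad(1\le k\le m).$$
Moreover, $y_{-1}(v)=y_{m+1}(v)=0$.

If $m=0$, the sum in (3) is at most $4K+2$. If $m\ge1$, then
$$\eta_0\le2K+1,\qquad\eta_1\le3K+2,\qquad\eta_{m+1}\le3K+1.$$
Among the indices $2\le k\le m$, only $k=2$ and $k=m$ can contribute, each at most 2. In both cases the sum is at most $8K+8$. ∎

## Appendix B: Proof of Theorem 5.1

We keep the notation of Appendix A. By Theorem 4.1, we may assume $p>0$.

### Step 1. Construct the communication schedule

Put $M=\lceil2\Gamma\rceil+8$ for part (1), and $M=\lceil2/\gamma\rceil+8$ for part (2). Run Steps 1 and 2 of Appendix A with
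$$h=2,\qquad \ell=\max(\lfloor3N/s\rfloor+1,\ M),$$
so that condition (1) holds. Append $M$ idle slots to phase 1 and another $M$ to phase 2.

We have $\ell s_v/N\le\max(4K,M)$, so every $|y_k(v)|$ is $O(K+M)$. At most seven of the $\eta_k$ are nonzero. The schedule therefore has $T'=T+O(K+M)$ slots.

Let $\hat c=\max_v(N+s_v)=\max(T-r,c)$. Then $\hat c\le\min(c+2,T)$. Stretch every slot to length $\lambda=\max(1,p\hat c/T)$. In part (2), $\lambda=1$.

We now measure time in stretched slots. Processing a token takes $q=p/\lambda$, and for every GPU $v$,
$$q\le\frac{2N}{N+s_v}\le2. \tag{4}$$
In part (2), the first inequality holds with an additional factor $1-\gamma$ on its right side.

Fix a GPU $v$. By (4) and Lemma A.1(a),
$$q\cdot\mathrm{in}_v(E_k)\le2\ell_k+4\qquad(0\le k\le m). \tag{5}$$
For every interval $I$ of indices in $[1,m]$, we also have
$$q\sum_{k\in I}\mathrm{in}_v(E_k)\le2\sum_{k\in I}\ell_k+M-8. \tag{6}$$
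In part (1), this follows from (4) and Lemma A.1(c). In part (2), each batch contributes at most $(1-\gamma)(2\ell+4)\le2\ell$, because $\ell\ge2/\gamma$.

### Step 2. Bound the work in every time window

For a real remote token $e$ processed at $v$, let $a(e)$ and $b(e)$ be its request and reply slots. Given slots $t_1$ and $t_2$, let $\nu$ count these tokens with $a(e)\ge t_1$ and $b(e)\le t_2$. We prove that
$$\nu\ge1\quad\Longrightarrow\quad q(\nu+1)\le t_2-t_1-1. \tag{7}$$

Let $t_1$ lie in phase $i$ and $t_2$ in phase $j+2$. By (P), every counted token belongs to one of $E_i,\dots,E_j$. In particular, $0\le i\le j\le m$.

Let $g_1$ be the number of slots of phase $i$ from $t_1$ onward. Let $g_2$ be the number of slots of phase $j+2$ up to and including $t_2$. Put
$$W=g_1+g_2+2\sum_{k=i}^j\ell_k-\ell_i-\ell_j.$$

*Available time.* The window contains all of phases $i+1,\dots,j+1$. Apart from the appended idle slots, their total length is at least
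$$\sum_{k=i+1}^{j+1}(\ell_k+\ell_{k-2})\ \ge\ 2\sum_{k=i}^j\ell_k-\ell_i-\ell_j+\ell_{i-1}.$$
If $i\ge2$, then $\ell_{i-1}=\ell\ge M$. If $i\le1$, then phase $i+1$ has $M$ appended slots. In either case,
$$t_2-t_1+1\ge W+M. \tag{8}$$

*Required time.* Let $\nu_k$ be the number of counted tokens in $E_k$. By (P), those in $E_i$ are requested in phase $i$. Since $v$ receives at most one message per slot, $\nu_i\le g_1$. Likewise, those in $E_j$ are answered in phase $j+2$, so $\nu_j\le g_2$.

If $i=j$, then $q\nu\le2\min(g_1,g_2)\le W$.

If $i<j$, then (4) and (5) give
$$q\nu_i\le\min(2g_1,\ 2\ell_i+4)\le g_1+\ell_i+2,$$
and similarly $q\nu_j\le g_2+\ell_j+2$. Adding (6) for the indices strictly between $i$ and $j$ gives $q\nu\le W+M-4$.

In both cases $q(\nu+1)\le W+M-2$. Together with (8), this proves (7).

### Step 3. Schedule the experts

Give each remote token $e$ release time $a(e)$ and deadline $b(e)-1$. Give local tokens release time 0 and deadline $+\infty$. Whenever the expert is free and some token is available, it starts an available token with the earliest deadline.

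Fix a remote token $e$. Let $\theta$ be the earliest time such that, from $\theta$ until $e$ completes, the expert continuously processes tokens with deadline at most $b(e)-1$. Let $J$ be the set of these tokens, and let $t_1$ be their smallest release time.

If $\theta=0$, or the expert is idle just before $\theta$, then $t_1\ge\theta$. Otherwise, at time $\theta-q$ the expert started a token with a deadline later than $b(e)-1$. No token of $J$ was available then, so $t_1>\theta-q$. In both cases $\theta\le t_1+q$.

Apply (7) with this $t_1$ and with $t_2=b(e)$. Every token of $J$ is counted by $\nu$. So $e$ completes at time
$$\theta+q|J|\le t_1+q(\nu+1)\le b(e)-1.$$
Every reply therefore starts after its token has been processed.

Return to the original time unit. The expert never idles while a local token is waiting, so all local tokens finish by time $pw$. Everything else finishes by time $\lambda T'$. Finally,
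$$\lambda T=\max(T,p\hat c)\le\max(T,pw)+2p,\qquad \lambda\le1+p.$$
With $M=O(\log T)$, this proves part (1). With $\lambda=1$ and $M=O(1/\gamma)$, it proves part (2). ∎
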